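# Sharp thresholds for the shape of the images of small balls through perturbed convex multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a closed convex multifunction on a Banach space $\mathbb X$, with $\dim\mathbb X\ge2$. Suppose that $G$ is upper semicontinuous at a point and metrically regular there, uniformly over its value. Let $f$ be a Lipschitz perturbation, and let $q$ be the product of the Lipschitz modulus of $f$ and the uniform regularity modulus of $G$. It is proved that $f+G$ carries small balls centered at that point to star-shaped sets if $q<1/\mu(\mathbb X)$, where $\mu(\mathbb X)$ is Joly's rectangular constant. This bound is optimal in every such space. Examples are then constructed in which arbitrarily small balls have images with holes. In Hilbert spaces the exact threshold for contractibility is $1/\sqrt2$, when the center may lie on the boundary of the domain of $G$. For linear $G$ on a Hilbert space of dimension at least three, it is $\sin\alpha_*\approx0.804$, where $\alpha_*=\frac\pi2\cos\alpha_*$. Over all spaces with a second order modulus of convexity it is $1/3$, even for linear $G$.

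**Keywords:** convex multifunction, metric regularity, Polyak convexity principle, rectangular constant, star-shaped set, contractibility.

**Mathematics Subject Classification:** 49J53, 46B20, 52A30.

## 1. Introduction

The shape of the image of a ball tells which targets a system can reach with a given budget, and how one can move among them. For smooth systems this shape is described by the Polyak convexity principle [8]: a $\mathrm C^{1,1}$ mapping between Hilbert spaces carries small balls around a regular point to convex sets. The principle was extended in [1, 11] to the class $\mathrm{UC}_2$ of Banach spaces whose modulus of convexity satisfies $\delta_{\mathbb X}(\epsilon)\ge c\epsilon^2$ for some $c>0$. In [13] it was extended to suitable uniformly convex sets.

Uderzo [12] obtained a set-valued version for sums $F=f+G$, where $G$ is a convex multifunction. Two of its hypotheses concern $f$. One is $\mathrm C^{1,1}$ smoothness. The other requires that the Lipschitz modulus of $f$, multiplied by a regularity modulus of $G$, be less than $1$. The second hypothesis makes sense without the first, and it is the natural condition for the persistence of metric regularity (see [4, 6]). Convexity, however, is already lost for $\mathrm C^1$ mappings, by an example of Ioffe reported in [11], where the question of a nonsmooth extension is raised.

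The present paper determines how much of the principle survives when only the size of $f$ is controlled. Let $q$ denote the product of the two moduli, the regularity modulus being the uniform one of Subsection 2.2. It turns out that $q<1$ does not even prevent the images from having holes. The exact thresholds are listed below, where "convex" means closed, convex and upper semicontinuous at the center.

| Domain space | $G$ | Property of the images | Threshold for $q$ |
|---|---|---|---|
| any fixed $\mathbb X$, $\dim\mathbb X\ge2$ | convex, or linear | star-shaped | $1/\mu(\mathbb X)$ |
| ranging over $\mathrm{UC}_2$ | convex, or linear | contractible | $1/3$ |
| Hilbert, dimension $\ge2$ | convex | contractible | $1/\sqrt2$ |
| Hilbert, dimension $\ge3$ | linear | contractible | $\sin\alpha_*\approx0.804$ |

Below each threshold, the property holds for all small balls. For each larger bound on $q$, an example makes it fail along a sequence of radii tending to $0$. The case of equality is not treated. In the example for the third row the center lies on the boundary of $\operatorname{dom}G$, which is allowed here but not in [12]. The gap between the last two rows is a purely set-valued effect.

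These thresholds do not seem to have been determined before. A classical relative of the first one is the starlikeness criterion $|f'-1|<2/\sqrt5$ for normalized holomorphic functions on the disc [9]. The proof given here combines the Lyusternik–Graves iteration with radial projections. The constant $\alpha_*$ comes from an extremal problem for Lipschitz curves winding around a ball. Its solution is a spherical helix, a curve familiar from classical differential geometry [10].

Section 2 collects the tools. Section 3 contains the star-shapedness principle and its optimality. In Section 4 images with holes are constructed. Section 5 deals with linear operators on Hilbert spaces.

## 2. Tools from nonlinear analysis

All spaces are real, and $\dim\mathbb X\ge2$. The closed ball with center $x$ and radius $r$ is $\mathrm B(x,r)$, and $\mathbb B=\mathrm B(0,1)$. For a set $S$, put $\mathrm B(S,r)=\{y:\operatorname{dist}(y,S)\le r\}$. Hilbert norms are written $|\cdot|$. The plane is identified with $\mathbb C$, equipped with its real inner product.

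### 2.1. The rectangular constant

A vector $x\ne0$ is Birkhoff orthogonal to $h$, written $x\perp h$, if some $j\in\mathbb X^*$ satisfies $\|j\|=1$, $j(x)=\|x\|$ and $j(h)=0$. The *rectangular constant*, introduced by Joly [7], is
$$\mu(\mathbb X)=\sup_{x\perp h}\frac{\|x\|+\|h\|}{\|x+h\|}.$$
It lies in $[\sqrt2,3]$. It equals $\sqrt2$ exactly for Hilbert spaces [7, 3], and it is less than $3$ exactly for uniformly nonsquare spaces (see [2]).

**Lemma 2.1.** *Let $r>0$, $x\in\mathrm B(0,r)$, $x'\in\mathbb X$ and $\theta=r/\max\{r,\|x'\|\}$. Then*
$$(1-\theta)r+\|\theta x'-x\|\le\mu(\mathbb X)\|x'-x\|.$$

*Proof.* Only the case $\|x'\|>r$ needs an argument. Let $j$ be a norming functional of $x'$. Since $j(\theta x'-x)\ge0$, one can write $\theta x'-x=ax'+h$ with $a\ge0$ and $j(h)=0$. Then $x'-x=(1-\theta+a)x'+h$, so
$$\mu(\mathbb X)\|x'-x\|\ge(1-\theta+a)\|x'\|+\|h\|\ge(1-\theta)r+\|\theta x'-x\|.\qquad\square$$

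### 2.2. Convex multifunctions and metric regularity

A multifunction $G:\mathbb X\rightrightarrows\mathbb Y$ is *closed*, or *convex*, if its graph is. It is called *u.s.c.* at $x_0$ if, for every $\eta>0$, one has $G(x)\subseteq\mathrm B(G(x_0),\eta)$ for all $x$ near $x_0$.

Following [12], $G$ is *metrically regular at $x_0\in\operatorname{dom}G$, for $G(x_0)$*, if there are positive $\kappa,\delta,\zeta$ such that
$$\operatorname{dist}(x,G^{-1}(v))\le\kappa\operatorname{dist}(v,G(x)),\qquad\forall x\in\mathrm B(x_0,\delta),\ \forall v\in\mathrm B(G(x_0),\zeta).\tag{1}$$
The infimum of such $\kappa$ is denoted by $\operatorname{ureg}G(x_0)$. The modulus used in [12] is instead the supremum of the pointwise moduli over $G(x_0)$. The two agree when $G(x_0)$ is a singleton, as in all the counterexamples below. For a surjective bounded operator $A$, both equal
$$\operatorname{reg}A=\sup_{\|y\|\le1}\operatorname{dist}(0,A^{-1}(y)).$$
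Finally, $\operatorname{lip}f(x_0)$ is the infimum of the Lipschitz constants of $f$ on neighbourhoods of $x_0$.

### 2.3. From one ball to arbitrarily small balls

The next lemma is a standard logarithmic cut-off argument.

**Lemma 2.2.** *Let $g:\mathbb X\to\mathbb Y$ be $\lambda_0$-Lipschitz, with $g(0)=0$, and let $\lambda>\lambda_0$. There exist a $\lambda$-Lipschitz $f$, with $f(0)=0$, and radii $\epsilon_m\downarrow0$, such that the mappings $f_m(x)=f(\epsilon_mx)/\epsilon_m$ satisfy*
$$f_m(x)=g(x)\qquad\text{whenever }1/m\le\|x\|\le1.$$
*In particular, $f_m\to g$ uniformly on $\mathbb B$.*

*Proof.* Take $\eta>0$ with $(1+\eta)\lambda_0\le\lambda$. Let $\Lambda_m:\mathbb R\to[0,1]$ be $\eta$-Lipschitz, compactly supported and equal to $1$ on $[-\log m,0]$. Put $g_m(x)=\Lambda_m(\log\|x\|)g(x)$. For $0<\|x\|\le\|x'\|$,
$$\|g_m(x')-g_m(x)\|\le\lambda_0\|x'-x\|+\eta\lambda_0\|x\|\log\frac{\|x'\|}{\|x\|}\le\lambda\|x'-x\|.$$
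Choose $\epsilon_m$ so that the mappings $\epsilon_mg_m(\cdot/\epsilon_m)$ are supported in disjoint closed annuli shrinking to $0$, and let $f$ be their sum. Then $f$ is continuous at $0$ and locally $\lambda$-Lipschitz elsewhere, hence $\lambda$-Lipschitz. $\square$

A multifunction $F_0$ will be said to *enclose a hole* if there are $r>0$, a compact set $K\subseteq\mathrm B(0,r)\setminus\{0\}$ and a point $w$ at positive distance from $F_0(\mathrm B(0,r))$, such that the inclusion $F_0(K)\to\mathbb Y\setminus\{w\}$ is not null-homotopic.

**Lemma 2.3.** *Suppose that $G(tx)=tG(x)$ for all $x$ and $t>0$, that $g$ has a Lipschitz constant less than $\lambda$, and that $F_0=g+G$ encloses a hole. Then there exist a $\lambda$-Lipschitz $f$ and radii $\epsilon_m\downarrow0$ such that no set $(f+G)(\mathrm B(0,\epsilon_m))$ is contractible.*

*Proof.* After a translation and a rescaling, $g(0)=0$ and $r=1$. Apply Lemma 2.2. One has $(f+G)(\mathrm B(0,\epsilon_m))=\epsilon_m(f_m+G)(\mathbb B)$. For large $m$, the set $(f_m+G)(\mathbb B)$ contains $F_0(K)$ and omits $w$. The inclusion $F_0(K)\to\mathbb Y\setminus\{w\}$ factors through this set, which therefore is not contractible. $\square$

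### 2.4. Lipschitz graphs outside a Hilbert ball

Let $\alpha_*\in(0,\pi/2)$ be the solution of $\alpha/\cos\alpha=\pi/2$. Numerically, $\alpha_*\approx0.934$ and $\sin\alpha_*\approx0.804$.

Given $\beta\in(0,\pi/2)$, define for $|t|<\sin\beta$
$$R=\sqrt{1-t^2},\qquad Q=\sqrt{\sin^2\beta-t^2},\qquad k=\frac{t\cos\beta}{Q},$$
$$\Theta=\frac{\arcsin(t/\sin\beta)}{\cos\beta}-\arctan k,\qquad \Psi=\arccos\frac{\cos\beta}{R}=\arctan\frac{Q}{\cos\beta}.$$
The function $k$ is increasing, and differentiation gives
$$\Theta'=\frac{Q}{R^2\cos\beta},\qquad -R'=kR\Theta',\qquad R'^2+R^2\Theta'^2=\tan^2\beta,\tag{2}$$
$$(\Theta+\Psi)'=\frac{\sin^2\beta-t}{(1-t)\,Q\cos\beta}.$$
Thus $\Theta+\Psi$ attains its maximum at $t_*=\sin^2\beta$, where
$$k(t_*)=\tan\Psi(t_*)=\sin\beta,\qquad \Theta(t_*)+\Psi(t_*)=\frac{\beta}{\cos\beta}.\tag{3}$$
The curve $t\mapsto(R(t)e^{i\Theta(t)},t)$ is the spherical helix of the Introduction.

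**Lemma 2.4.** *For every $\alpha\in(0,\alpha_*)$ there is $\delta>0$ with the following property. Let $\mathbb H$ and $Z$ be Hilbert spaces, and let $\varphi:Z\to\mathbb H$ be $(\tan\alpha)$-Lipschitz, with $|\varphi(z)|^2+|z|^2\ge1$ for all $z$. Let $x=(\varphi(z),z)\in\mathbb H\oplus Z$ satisfy $|x|\le1+\delta$. Then every unit vector $p\in\mathbb H$ with $\angle(p,x)\le\alpha$ satisfies $\langle p,\varphi(0)\rangle>0$.*

*Proof.* Fix $\beta\in(\alpha,\alpha_*)$ and put $T=|z|$. Since $z$ is orthogonal to $p$, one has $T\le(1+\delta)\sin\alpha$. For small $\delta$, this keeps $T$ below a fixed number less than $\sin\beta$.

Suppose $T>0$. For $t\in[0,T]$ write $\varphi(tz/T)=r(t)n(t)$, with $|n(t)|=1$ and $r(t)\ge R(t)$. Both factors are Lipschitz, and $r'^2+r^2|n'|^2\le\tan^2\beta$ almost everywhere. By the Cauchy–Schwarz inequality and (2),
$$r|n'|-kr'\le\tan\beta\,\sqrt{1+k^2}=R\Theta'-kR'.$$
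The right side is positive and $r\ge R$. Hence $u=\log(r/R)\ge0$ satisfies $|n'|\le\Theta'+ku'$. Integration by parts yields
$$\angle(\varphi(0),\varphi(z))\le\Theta(T)+k(T)u(T)-\int_0^Tk'u\,dt\le\Theta(T)+O(\delta),$$
because $|\varphi(z)|^2-R(T)^2=|x|^2-1=O(\delta)$. The resulting bound is trivial if $T=0$.

Moreover, for small $\delta$,
$$\cos\angle(p,\varphi(z))=\frac{\langle p,x\rangle}{|\varphi(z)|}\ge\frac{\cos\alpha}{|\varphi(z)|}\ge\frac{\cos\beta}{R(T)},$$
that is, $\angle(p,\varphi(z))\le\Psi(T)$. By (3), $\angle(p,\varphi(0))\le\beta/\cos\beta+O(\delta)$, with a constant depending only on $\alpha$ and $\beta$. This is less than $\pi/2$ for small $\delta$. $\square$

## 3. The star-shapedness principle and its optimality

The following result needs no rotundity of the space, no differentiability of the perturbation and no closedness of the images.

**Theorem 3.1.** *Let $G:\mathbb X\rightrightarrows\mathbb Y$ be a multifunction between Banach spaces, let $x_0\in\operatorname{dom}G$, and let $F=f+G$, where $f$ is Lipschitz near $x_0$. Suppose that:*

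*(i) $G$ is closed, convex and u.s.c. at $x_0$;*

*(ii) $G$ is metrically regular at $x_0$, for $G(x_0)$;*

*(iii) $\operatorname{ureg}G(x_0)\cdot\operatorname{lip}f(x_0)<1/\mu(\mathbb X)$.*

*Then there exists $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, the set $F(\mathrm B(x_0,\epsilon))$ is star-shaped with respect to each point of $F(x_0)$. In particular, it is contractible.*

*Proof.* Assume $x_0=0$ and $f(0)=0$, and write $\mu=\mu(\mathbb X)$. Take $\kappa>\operatorname{ureg}G(0)$ and $\lambda>\operatorname{lip}f(0)$ with $\mu\kappa\lambda<1$. Choose $\delta,\zeta$ so that (1) holds with a constant smaller than $\kappa$. Then choose $\epsilon_0\le\delta$ so that $f$ is $\lambda$-Lipschitz on $\mathrm B(0,\epsilon_0)$ and
$$\lambda\epsilon_0\le\zeta/4,\qquad G(\mathrm B(0,\epsilon_0))\subseteq\mathrm B(G(0),\zeta/4).$$
The convex set $W=\mathrm B(G(0),\zeta/2)$ contains $F(\mathrm B(0,\epsilon_0))$. Inequality (1) applies to every pair $(x,w-f(x))$ with $\|x\|\le\epsilon_0$ and $w\in W$.

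Fix $\epsilon\in(0,\epsilon_0]$ and a point of $F(0)=G(0)$. A translation in $\mathbb Y$, which does not affect $\epsilon_0$, moves this point to $0$. Then $\theta G(x)\subseteq G(\theta x)$ and $\theta W\subseteq W$ for $\theta\in[0,1]$. Put $M=\mu\kappa/(1-\mu\kappa\lambda)$.

*Claim.* If $\|x\|\le\epsilon$, $v\in G(x)$ and $w\in W$, then there are $\hat x\in\mathrm B(0,\epsilon)$ and $\sigma\in[0,1]$ such that
$$\sigma w\in F(\hat x),\qquad(1-\sigma)\epsilon+\|\hat x-x\|\le M\|w-f(x)-v\|.\tag{4}$$

To prove it, start from $(x_1,v_1,w_1)=(x,v,w)$ and write $d_n=\|w_n-f(x_n)-v_n\|$. By (1), there is $x_n'$ with
$$w_n-f(x_n)\in G(x_n'),\qquad\|x_n'-x_n\|\le\kappa d_n.$$
(If $d_n=0$, take $x_n'=x_n$.) Set $\theta_n=\epsilon/\max\{\epsilon,\|x_n'\|\}$ and
$$x_{n+1}=\theta_nx_n',\qquad v_{n+1}=\theta_n(w_n-f(x_n)),\qquad w_{n+1}=\theta_nw_n.$$
Again $\|x_{n+1}\|\le\epsilon$, $v_{n+1}\in G(x_{n+1})$ and $w_{n+1}\in W$. Lemma 2.1 gives
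$$(1-\theta_n)\epsilon+\|x_{n+1}-x_n\|\le\mu\kappa d_n.\tag{5}$$
Since $\|f(x_n)\|\le\lambda\epsilon$, it follows that
$$d_{n+1}=\|\theta_nf(x_n)-f(x_{n+1})\|\le\lambda\big[(1-\theta_n)\epsilon+\|x_{n+1}-x_n\|\big]\le\mu\kappa\lambda\,d_n.$$
Hence $x_n$ converges to some $\hat x$, and $w_n\to\sigma w$ with $\sigma=\prod\theta_n$. Closedness of $G$ yields $\sigma w\in F(\hat x)$. Summing (5) and using $1-\sigma\le\sum(1-\theta_n)$ proves the claim.

Now let $y\in F(\mathrm B(0,\epsilon))$ and $s\in[0,1]$, and put $C=1+M\|y\|/\epsilon$. Suppose that $ty\in F(x)$, with $\|x\|\le\epsilon$ and $t\in[s,1]$. Apply the claim with
$$\tau=(t-s)/C,\qquad v=ty-f(x),\qquad w=(t-\tau)y.$$
For $\hat t=\sigma(t-\tau)$, relation (4) gives $\hat ty\in F(\hat x)$ and $\tau\le t-\hat t\le C\tau$. Therefore
$$0\le\hat t-s\le(1-1/C)(t-s),\qquad\|\hat x-x\|\le M\|y\|(t-s).$$
Iterating from $t=1$ produces a convergent sequence in $\mathrm B(0,\epsilon)$, along which $t\to s$. By closedness, $sy\in F(\mathrm B(0,\epsilon))$. $\square$

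The bound in (iii) cannot be raised in any space, even when $G$ is the identity $I$.

**Theorem 3.2.** *Let $\mathbb X$ be a Banach space and let $\lambda>1/\mu(\mathbb X)$. There exist a $\lambda$-Lipschitz $f:\mathbb X\to\mathbb X$ and radii $\epsilon_m\downarrow0$ such that $(I+f)(\mathrm B(0,\epsilon_m))$ is not star-shaped with respect to any point.*

*Proof.* One may assume $\lambda<1$. Choose $x,h,j$ with $\|x\|=\|j\|=j(x)=1$ and $j(h)=0$, such that $e=x+h$ satisfies $\|e\|<\lambda(1+\|h\|)$. Take $L$ with
$$\frac1{1+\|h\|}<L<\frac\lambda{\|e\|},$$
and $w\in\mathbb X^*$ with $\|w\|=L$ and $w(h)=-L\|h\|$.

Define $\gamma(0)=0$ and $\gamma(\pm x+u)=\mp L+w(u)$ for $\|u\|\le\tau<1$. This function is Lipschitz with constant $L(1+\tau)/(1-\tau)$, which is less than $\lambda/\|e\|$ for small $\tau$. Extend it to $\mathbb X$ with the same constant, by McShane's theorem, and apply Lemma 2.2 to $g=\gamma e$.

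Put
$$t=1+w(e)>0,\qquad y^*=tj-w,\qquad a=L(1+\|h\|)-1>0.$$
Then $y^*(e)=1$ and $y^*(x)=1-L\|h\|$. For large $m$, the mapping $F_m=I+f_m$ therefore satisfies
$$y^*(F_m(\pm x+u))=\mp a+tj(u)\qquad\text{if }\|u\|\le\tau\text{ and }\pm x+u\in\mathbb B.$$
Now $j(u)\le0$ if $x+u\in\mathbb B$, and $j(u)\ge0$ if $-x+u\in\mathbb B$. Since $F_m$ is bi-Lipschitz, the restriction of $y^*$ to $F_m(\mathbb B)$ has the local maximum $-a$ at $F_m(x)$ and the local minimum $a$ at $F_m(-x)$. If $F_m(\mathbb B)$ were star-shaped with respect to $c$, one would get both $y^*(c)\le-a$ and $y^*(c)\ge a$. $\square$

Together with the facts recalled in Subsection 2.1, the two theorems give the following.

**Corollary 3.1.** *The largest constant that can stand on the right of (iii) is $1/\mu(\mathbb X)$. It takes its greatest value $1/\sqrt2$ exactly in Hilbert spaces. It exceeds its least value $1/3$ exactly in uniformly nonsquare spaces.*

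**Remark 3.1.** If $f$ is strictly differentiable at $x_0$, its derivative can be absorbed into $G$, and the remainder has Lipschitz modulus $0$. So, whenever $G+\mathrm Df(x_0)$ satisfies (i) and (ii), small balls have star-shaped images, in every Banach space.

## 4. Images with holes

The images in Theorem 3.2 are still homeomorphic to balls. In the two settings of this section, contractibility is lost at the same threshold as star-shapedness.

### 4.1. Convex processes on Hilbert spaces

**Theorem 4.1.** *Let $\mathbb X$ be a Hilbert space, with $\dim\mathbb X\ge2$, and let $\lambda>1/\sqrt2$. There exist a finite-dimensional normed space $\mathbb Y$, a $\lambda$-Lipschitz $f:\mathbb X\to\mathbb Y$ and a multifunction $G:\mathbb X\rightrightarrows\mathbb Y$ such that:*

*(i) the graph of $G$ is a closed convex cone, $G(0)=\{0\}$, and $G$ is u.s.c. at $0$;*

*(ii) $\operatorname{ureg}G(0)\le1$;*

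*(iii) $(f+G)(\mathrm B(0,\epsilon_m))$ is not contractible, for some radii $\epsilon_m\downarrow0$.*

*Proof.* By composing with an orthogonal projection, it suffices to treat $\mathbb X=\mathbb C$. Write $x=x_1+ix_2$ and $D=\{x\in\mathbb B:x_1\ge0\}$. Take a large integer $n$ and put $d=\pi/(4n+4)$. For $|k|\le n$, set
$$u_k=e^{2ikd},\qquad\nu_k=e^{i\omega_k},\qquad\text{where }\omega_k=kd\text{ for }|k|<n,\quad\omega_{\pm n}=\pm\pi/4.$$

*Step 1: a system of inequalities.* For $|k|<n$ and $x\in D$, define
$$\Phi_k(x)=\tfrac12\max\Big\{\langle x-u_ke^{id},(1+i)\nu_k\rangle,\ \langle x-u_ke^{-id},(1-i)\nu_k\rangle,\ \langle x-u_k,(1+i\tan\omega_k)\nu_k\rangle\Big\}.$$
For $x\in D$, the interval
$$\big[\langle x,u_n\rangle-1-x_1,\ \ x_1+1-\langle x,u_{-n}\rangle\big]$$
contains $0$. Let $h(x)$ be its point nearest to $-x_2\tan3d$, and put $\Phi_{\pm n}=(x_1\pm h)/\sqrt2$. These functions have two properties:

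(a) $\Phi_k(u_k)=0$, and $\Phi_k(u_l)>0$ for $l\ne k$;

(b) $\min_k\Phi_k(x)<0$ for every $x\in D$ with $|x|<1$.

Indeed, let $|k|<n$. At $x=e^{i\theta}\in D$, the first term of $\Phi_k$ is positive exactly when $(2k+1)d<\theta<\pi/2-d$. The second is positive exactly when $-\pi/2+d<\theta<(2k-1)d$. The third is a positive multiple of $\langle x,u_k\rangle-1$. Since $2nd=\pi/2-2d$, this gives (a) for $|k|<n$.

All three terms are negative at $0$ and nonpositive on the arc $|\theta-2kd|\le d$. So $\Phi_k<0$ on the corresponding sector of the open disc. This proves (b) where $|\arg x|\le\pi/2-3d$.

If $|x|<1$ and $\arg x>\pi/2-3d$, then both $-x_2\tan3d$ and the left endpoint of the interval are less than $-x_1$. Hence $\Phi_n(x)<0$. The case $\arg x<-\pi/2+3d$ is symmetric. Finally, $h=\mp x_1$ at $u_{\pm n}$, while $|h|\le|x_2|\tan3d<x_1$ at the other points $u_l$. This completes the proof of (a) and (b).

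Note also that $\Phi_0<0$ for $|x|\le1/2$. Thus in (b) the index $n$ is needed only where $x_2>1/4$, and the index $-n$ only where $x_2<-1/4$.

*Step 2: a joint Lipschitz estimate.* Put $g_k=\Phi_k-\langle\nu_k,\cdot\rangle$. It will be shown that, for all $t_k\ge0$,
$$\operatorname{Lip}\Big(\sum t_kg_k,\ D\Big)\le\Big(\frac1{\sqrt2}+O(d)\Big)\Big|\sum t_k\nu_k\Big|,\tag{6}$$
where the constants in the $O$-terms are absolute. The functions are piecewise affine. It therefore suffices to estimate gradients at interior points $x$ where no two pieces of the same function tie.

For $|k|<n$, the gradient of $g_k$ is
$$w_k=\tfrac12(-1+is_k)\nu_k,\qquad s_k\in\{1,-1,\tan\omega_k\}.\tag{7}$$
The gradients of $g_{\pm n}=\pm(h-x_2)/\sqrt2$ are within $O(d)$ of the following vectors $w_{\pm n}$.

- If $h=-x_2\tan3d$, both have the form (7), with $s_n=-1$ and $s_{-n}=1$.
- If $h$ is the left endpoint, $w_n$ has the form (7) with $s_n=1$, and $w_{-n}=1/\sqrt2$. Here $1-\langle x,u_n\rangle\le\tan3d$, so $x=i+O(\sqrt d)$.
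- If $h$ is the right endpoint, $w_{-n}$ has the form (7) with $s_{-n}=-1$, and $w_n=1/\sqrt2$. Here $x=-i+O(\sqrt d)$.

Since $\sum t_k\le\sqrt2\,|\sum t_k\nu_k|$, estimate (6) follows from the inequalities
$$\langle w_k,w_l\rangle\le\tfrac12\langle\nu_k,\nu_l\rangle\qquad\text{for all }k,l.\tag{8}$$

The vectors of the form (7) have nonpositive real part, and $\langle\nu_k,\nu_l\rangle\ge0$. So (8) holds for every pair involving the exceptional vector $1/\sqrt2$. For the other pairs, let $\Delta=\omega_l-\omega_k\in[0,\pi/2]$. Then
$$4\langle w_k,w_l\rangle=(1+s_ks_l)\cos\Delta+(s_l-s_k)\sin\Delta.$$
If $s_l\le s_k$, this is at most $2\cos\Delta$. If $s_l>s_k$ and $\Delta\le\pi/4$, it is at most
$$\big[2-(1+s_k)(1-s_l)\big]\cos\Delta\le2\cos\Delta.$$

It remains to exclude the case $s_l>s_k$, $\Delta>\pi/4$. In that case $\omega_k<0<\omega_l$, $s_k<1$ and $s_l>-1$. Put $\psi=\arg(x+1)\in[-\pi/4,\pi/4]$.

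Suppose $k>-n$. As $u_k+1$ is parallel to $\nu_k$, the term of $\Phi_k$ with parameter $s$ equals
$$\tfrac12\langle x-u_k,\nu_k\rangle+\tfrac s2\,|x+1|\sin(\psi-\omega_k)+O(d).$$
The active parameter is $s_k\le0$, and $|x+1|\ge1$. Comparison with $s=1$ gives $\psi\le\omega_k+O(d)$. For $k=-n$, the third case above gives $\psi\le\omega_k+O(\sqrt d)$. Symmetrically, $\psi\ge\omega_l-O(\sqrt d)$. Hence $\Delta=O(\sqrt d)$, which is impossible for large $n$. This proves (8).

Fix $n$ so large that the constant in (6) is less than some $\lambda_0<\lambda$.

*Step 3: a positive linear relation.* At present $g_n+g_{-n}=0$. Let $E=\sum_{|k|<n}g_k$. Let $\chi$ be a Lipschitz function equal to $1$ for $x_2\ge1/4$ and to $0$ for $x_2\le-1/4$. Subtract $c(1-\chi)E$ from $g_n$ and $\Phi_n$, and subtract $c\chi E$ from $g_{-n}$ and $\Phi_{-n}$.

For small $c>0$, properties (a) and (b) persist, by the last observation of Step 1, and (6) holds with the constant $\lambda_0$. Moreover,
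$$\sum c_kg_k=0,\qquad\text{where }c_{\pm n}=1\text{ and }c_k=c\text{ for }|k|<n.$$

*Step 4: the multifunction.* Define
$$\mathbb Y=\Big\{v\in\mathbb R^{2n+1}:\sum c_kv_k=0\Big\},\qquad G(x)=\{v\in\mathbb Y:v_k\le\langle\nu_k,x\rangle\ \text{ for all }k\}.$$
Positivity of the $c_k$ bounds the elements of $G(x)$ by a multiple of $|x|$, and (i) follows. The vector $\sum c_k\nu_k$ is a positive real number, so $G(x)=\varnothing$ when $x_1<0$.

Since every $\nu_k$ has positive real part, $N(v)=\operatorname{dist}(0,G^{-1}(v))$ is finite. It is sublinear and vanishes only at $0$. Equip $\mathbb Y$ with the norm $\max\{N(v),N(-v)\}$. Then (ii) follows from the inclusion $G(x)+G(x')\subseteq G(x+x')$.

By the separation theorem, $N(v)\le a$ if and only if $\sum t_kv_k\le a|\sum t_k\nu_k|$ for all $t_k\ge0$. So (6) says that $g=(g_k):D\to\mathbb Y$ is $\lambda_0$-Lipschitz. Extend $g$ to $\mathbb C$ through the metric projection onto $D$. For $x\in D$,
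$$F_0(x):=g(x)+G(x)=\{v\in\mathbb Y:v_k\le\Phi_k(x)\ \text{ for all }k\}.$$
By (b), the compact set $F_0(\mathrm B(0,r))$ omits $0$ for every $r<1$.

Let $b=\frac12\min_{k\ne l}\Phi_k(u_l)>0$ and consider the sphere $S=\{v\in\mathbb Y:\max_k|v_k|=b\}$. Every $v\in S$ has a negative coordinate. By compactness, there is $\sigma>0$ such that every $v\in S$ has a coordinate $v_l\le-\sigma$. If $r<1$ is close enough to $1$, property (a) then gives $v\in F_0(ru_l)$. Thus $S\subseteq F_0(K)$ for $K=\{ru_l:|l|\le n\}$. So $F_0$ encloses a hole, and Lemma 2.3 yields (iii). $\square$

### 4.2. Linear operators on spaces of class $\mathrm{UC}_2$

By Theorem 3.1, the bound $1/3$ ensures contractibility in every Banach space. The rotundity assumed in [12] does not allow any larger universal bound.

**Proposition 4.1.** *For every $\lambda>1/3$ there exist a three-dimensional space $\mathbb X$ of class $\mathrm{UC}_2$, an operator $A:\mathbb X\to\ell_\infty^2$ with $\operatorname{reg}A\le1$, a $\lambda$-Lipschitz $f$ and radii $\epsilon_m\downarrow0$, such that no set $(A+f)(\mathrm B(0,\epsilon_m))$ is contractible.*

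*Proof.* Work first in $\ell_\infty^3$, with $Ax=((2x_1-x_2)/3,\,x_3)$. This operator maps the unit cube onto the unit square. Take $\eta>0$ with $\frac13+2\eta<\lambda$, and put
$$h_\pm=\tfrac23(x_1\mp1)+\eta(x_2\mp1)\pm\eta(x_3-1),\qquad h_0=\tfrac13(x_1-x_2)-\eta(x_1+x_2),$$
$$F_0(x)=\big(\max\{h_+,\min\{h_0,h_-\}\},\ \ x_3+\eta|x_1+x_2|\big).$$
Inspection of the affine pieces shows that $F_0-A$ is $(\frac13+2\eta)$-Lipschitz.

On the cube, the second component of $F_0$ attains its maximum $1+2\eta$ only at $a_\pm=(\pm1,\pm1,1)$. Near $a_\pm$ the first component equals $h_\pm$, whose only zero in the cube is $a_\pm$. Hence the image of the cube omits $w=(0,\tau)$ for some $\tau\in(1,1+2\eta)$.

The loop $t\mapsto F_0(t,t,1)$, $t\in[-1,1]$, runs from $(0,1+2\eta)$ to $(0,1)$ through the open right half-plane. It returns through the open left half-plane. So it winds once around $w$.

Now use the norm given by $\|x\|^2=(\|x\|_\infty^2+\delta|x|^2)/(1+3\delta)$. Its square is strongly convex, so the space is of class $\mathrm{UC}_2$. Its unit ball contains the cube and lies in $\sqrt{1+3\delta}$ times the cube. Thus $\operatorname{reg}A\le1$. For small $\delta$, the point $w$ is still omitted and the Lipschitz constant is still less than $\lambda$. Lemma 2.3 applies. $\square$

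## 5. Linear operators on Hilbert spaces

In Polyak's original setting, the images stay contractible for a while after they cease to be star-shaped.

**Theorem 5.1.** *Let $A:\mathbb X\to\mathbb Y$ be a bounded linear operator between Banach spaces, and let $f:\mathrm B(x_0,\epsilon)\to\mathbb Y$ be $\ell$-Lipschitz. Suppose that:*

*(i) $\mathbb X$ is a Hilbert space and $A$ is onto;*

*(ii) $\ell\cdot\operatorname{reg}A<\sin\alpha_*$.*

*Then $(A+f)(\mathrm B(x_0,\epsilon))$ is contractible.*

*Proof.* Let $Z=\ker A$ and $\mathbb H=Z^\perp$, and let $P$ be the orthogonal projection onto $\mathbb H$. The inverse of $A|_{\mathbb H}$ has norm $\operatorname{reg}A$. Compose with this inverse, translate, rescale, and extend $f$ through the metric projection onto the ball. It then suffices to consider $F(\mathbb B)$, where $F=P+f$, the mapping $f:\mathbb X\to\mathbb H$ is $\lambda$-Lipschitz, $f(0)=0$ and $\lambda<\sin\alpha_*$. Fix angles with
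$$\arcsin\lambda<\alpha'<\alpha<\alpha_*.$$

By the contraction principle, each fibre $F^{-1}(v)$ is the graph of a mapping $\varphi_v:Z\to\mathbb H$. From $\varphi_v(z)=v-f(\varphi_v(z),z)$ one sees that $\varphi_v(z)$ is $(\tan\alpha)$-Lipschitz in $z$ and $(1-\lambda)^{-1}$-Lipschitz in $v$. Consequently
$$e(v)=\varphi_v(0)\qquad\text{and}\qquad\rho(v)=\operatorname{dist}(0,F^{-1}(v))$$
are Lipschitz. Also $\{\rho<1\}\subseteq F(\mathbb B)\subseteq\{\rho\le1\}$, and $\rho(v)>0$ for $v\ne0$. The main point is that
$$\liminf_{t\downarrow0}\frac{\rho(v-te(v))-\rho(v)}t<0\qquad\text{for every }v\ne0.\tag{9}$$

To prove (9), rescale so that $\rho(v)=1$. Write $e=e(v)$, so that $|e|\ge1$, and put
$$S=\{v-te:t\ge0\},\qquad\psi(x)=\operatorname{dist}(F(x),S).$$
Let $\tau>0$ be small. Moving a point of $F^{-1}(v)$ of norm at most $1+\tau$ radially gives $x'\in\mathrm B(0,1-\tau)$ with $|F(x')-v|\le4\tau$. Fix $\eta\in(0,\sin\alpha'-\lambda)$. Ekeland's variational principle [5] provides $\hat x\in\mathrm B(0,1-\tau)$, with $|\hat x-x'|\le4\tau/\eta$, such that
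$$\psi(x)\ge\psi(\hat x)-\eta|x-\hat x|,\qquad\forall x\in\mathrm B(0,1-\tau).\tag{10}$$
In particular, $F(\hat x)=v+O(\tau)$. So the point $\tilde x\in F^{-1}(v)$ with the same $Z$-component as $\hat x$ satisfies $|\tilde x-\hat x|=O(\tau)$.

Suppose that $\psi(\hat x)>0$. Let $w$ be the projection of $F(\hat x)$ onto $S$, and let $p$ be the unit vector in the direction of $w-F(\hat x)$. Since $w-e\in S$, one has $\langle p,e\rangle\le0$. For small $\tau$, Lemma 2.4 gives $\angle(p,\tilde x)>\alpha$, and hence $\angle(p,\hat x)>\alpha'$.

Put $a=\cos\alpha'$, $b=\langle p,\hat x\rangle/|\hat x|<a$, and $h=p-a\hat x/|\hat x|$. Then $\langle h,\hat x\rangle<0$, $\langle h,p\rangle=1-ab>0$, and
$$\langle h,p\rangle^2-(1-a^2)|h|^2=a^2(a-b)^2\ge0.$$
Thus $\langle h,p\rangle\ge|h|\sin\alpha'$. For small $t>0$, the point $\hat x+th$ lies in $\mathrm B(0,1-\tau)$, and
$$\psi(\hat x+th)\le|F(\hat x)+tPh-w|+\lambda t|h|\le\psi(\hat x)-(\sin\alpha'-\lambda)t|h|+o(t).$$
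This contradicts (10).

Therefore $F(\hat x)=v-te$ for some $t\ge0$, with $t=O(\tau)$, and $\rho(v-te)\le1-\tau$. As $\rho(v)=1$, it must be $t>0$. Letting $\tau\to0$ proves (9).

Consider now the flow $T_t$ of the Lipschitz equation $\dot v=-e(v)$. From $v=e(v)+f(e(v),0)$ one gets
$$\langle e(v),v\rangle\ge(1-\lambda)|e(v)|^2\ge\tfrac14(1-\lambda)|v|^2.$$
Hence $T_tv\to0$ as $t\to\infty$, uniformly on bounded sets. For $v\ne0$ the trajectory never reaches the equilibrium $0$. By (9), the continuous function $t\mapsto\rho(T_tv)$ has a negative lower right Dini derivative everywhere, so it is strictly decreasing. It follows that
$$T_t(F(\mathbb B))\subseteq\{\rho<1\}\subseteq F(\mathbb B)\qquad\text{for }t>0.$$
Thus the flow, on $0\le t\le\infty$, contracts $F(\mathbb B)$ within itself. $\square$

To show that the constant is optimal, one fibre is laid along the spherical helix. The mapping is then sheared near the two points singled out by (3).

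**Theorem 5.2.** *Let $P:\mathbb C\times\mathbb R\to\mathbb C$ be the orthogonal projection, and let $\lambda>\sin\alpha_*$. There exist a $\lambda$-Lipschitz $f$ and radii $\epsilon_m\downarrow0$ such that no set $(P+f)(\mathrm B(0,\epsilon_m))$ is contractible.*

*Proof.* Choose $\beta\in(\alpha_*,\pi/2)$ with $\sin\beta<\lambda$. Write
$$s=\sin\beta,\qquad c=\cos\beta,\qquad\gamma=\beta/c>\pi/2,\qquad p=e^{i\gamma}.$$

*Step 1: the fibre.* Fix $t_1\in(s^2,s)$. With the notation of Subsection 2.4, let $\varphi(z)=R(z)e^{i\Theta(z)}$ for $|z|\le t_1$, and extend $\varphi$ continuously by constants. By (2), $\varphi$ is $(s/c)$-Lipschitz. Also $|\varphi(z)|^2+z^2\ge1$. Therefore
$$H(y,z)=c^2(y-\varphi(z))$$
has no zero in the open unit ball $U$. The increments of $H-P$ are bounded by $s^2|\Delta y|+sc|\Delta z|$, so $H-P$ is $s$-Lipschitz. With $(y,z)^*=(\bar y,-z)$, one has $H(x^*)=\overline{H(x)}$.

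*Step 2: the shear.* Use the orthonormal basis $(p,ip)$ in $\mathbb C$. By (2) and (3),
$$x_+:=(\varphi(s^2),s^2)=(c,\,-sc,\,s^2),\qquad\varphi'(s^2)=(s/c)\,ip.$$
Put
$$L=\mathrm DH(x_+)=\begin{pmatrix}c^2&0&0\\0&c^2&-sc\end{pmatrix},\qquad N=\begin{pmatrix}0&-s\\0&0\end{pmatrix},\qquad M=(I+N)L.$$
The operator $M$ is onto, and its first row is $cx_+$. Moreover,
$$M-P=s\begin{pmatrix}-s&-c^2&sc\\0&-s&-c\end{pmatrix},$$
and the last matrix has orthonormal rows. So $\|M-P\|=s$. By convexity, $\|(I+\theta N)L-P\|\le s$ for $\theta\in[0,1]$.

Take $\eta>0$ with $s+4\eta<\lambda$. Choose a ball around $x_+$, contained in $\{0<z<t_1\}$, on which $\|\mathrm DH-L\|\le\eta$. A suitable function of $\log|x-x_+|$ gives a smooth $\chi$ with values in $[0,1]$, supported in this ball and equal to $1$ near $x_+$, with $|\nabla\chi(x)|\le\eta/|x-x_+|$. Define
$$F_0=(I+\chi N)H\quad\text{on }\{z\ge0\},\qquad F_0(x^*)=\overline{F_0(x)}.$$
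Since $|H(x)|\le2|x-x_+|$, the product rule gives $\|\mathrm DF_0-P\|\le s+4\eta$ on the support of $\chi$. Hence $F_0-P$ is $(s+4\eta)$-Lipschitz. The matrices $I+\chi N$ are invertible, so $F_0$ has no zero in $U$.

*Step 3: the hole.* Let $\vartheta:U\to\mathbb R$ be the continuous argument of $-F_0$ with $\vartheta(0)=0$. Then $\vartheta(x^*)=-\vartheta(x)$. For small $\tau>0$, the point $x_\tau=x_+-\tau c^{-2}(p,0)$ lies in $U$, and $-H(x_\tau)=\tau p$.

Write $-H=c^2\varphi(z)(1-y/\varphi(z))$, and note that $|y|<|\varphi(z)|$ in $U$. So, for $|z|\le t_1$, the continuous argument of $-H$ that vanishes at $0$ stays within $\pi/2$ of $\Theta(z)$. Since $\gamma-\Theta(s^2)=\arctan s$, this argument equals $\gamma$ at $x_\tau$. Replacing $\chi$ by $\theta\chi$, $\theta\in[0,1]$, deforms $H$ into $F_0$ without zeros in $U$. The deformation is stationary at $0$, and also at $x_\tau$ because $Np=0$. Hence $\vartheta(x_\tau)=\gamma$.

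Fix $\sigma_0\in(0,\pi/2)$ with $\gamma+\sigma_0>\pi$. Let $\xi_0=-c^{-2}(p,0)$, choose $\xi_1$ with $M\xi_1=-ip$, and put $\xi(\sigma)=\xi_0\cos\sigma+\xi_1\sin\sigma$. For $\sigma\in[0,\sigma_0]$,
$$-M\xi(\sigma)=e^{i(\gamma+\sigma)},\qquad c\langle x_+,\xi(\sigma)\rangle=-\cos\sigma<0.$$
So for small $\tau$ the arc $x_++\tau\xi(\sigma)$ lies in $U$ and starts at $x_\tau$. Along it, $-F_0=\tau e^{i(\gamma+\sigma)}+o(\tau)$ uniformly. It follows that $\vartheta>\pi$ at its endpoint.

By connectedness, $\vartheta(a)=\pi$ for some $a\in U$. Then $F_0(a)$ is real, so $F_0(a^*)=F_0(a)$, while $\vartheta(a^*)=-\pi$. Join $a^*$ to $a$ by a path in $U\setminus\{0\}$. Its image is a loop that winds once around $0$. The path lies in some ball $\mathrm B(0,r)$ with $r<1$, whose compact image omits $0$. Thus $F_0$ encloses a hole, and Lemma 2.3 completes the proof. $\square$

**Remark 5.1.** $(r_1)$ In Proposition 4.1 and Theorem 5.2 the obstruction is a loop, so the images are not even simply connected.

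$(r_2)$ Theorem 5.2 extends to every orthogonal projection of a Hilbert space with rank at least $2$ and nontrivial kernel. Choose a plane in the range and a line in the kernel, and compose $f$ with the orthogonal projection onto their sum. The planar image constructed above is then a retract of the new image.

$(r_3)$ In Theorem 4.1 the domain of $G$ is a half-space with $0$ on its boundary. If one requires $x_0\in\operatorname{int}\operatorname{dom}G$, as in [12], Theorems 3.1 and 5.2 place the threshold for contractibility, in Hilbert spaces of dimension at least $3$, in the interval $[1/\sqrt2,\sin\alpha_*]$. Its exact value under that additional requirement is not determined here.
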